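# Sharp Rates for Additive Ensemble Conditional Independence Tests under Hölder Smoothness: A Fourth-Root Law and a Rate-Optimal Linear-Time Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble conditional independence test splits $n=mK$ observations into $K$ subsets of size $m$ and thresholds a sum of subset scores, such as transformed p-values. We determine how much power the best such test has. Consider densities of $(X,Y,Z)$ on a cube of dimension $D=d_X+d_Y+d_Z$ that lie in a known Hölder ball of smoothness $s>0$, with the density of $Z$ bounded below. If the partition ignores the data and $m\ge4$, the minimax $L^2$ separation is, up to constants,
$$(m^2K)^{-s/(4s+D)}+(m^4K)^{-2s/(8s+D+2d_Z)}.$$
The second term is caused by the unknown marginals. It dominates for fixed $m$ and large $K$ when $d_Z>d_X+d_Y$. If the partition may depend on $Z$, the separation is instead
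$$n^{-2s/(4s+D)}+(nm)^{-s/(4s+d_X+d_Y)},$$
and it is attained with $O(n)$ operations. A suitable $m$ then gives the optimal full-sample rate in linear time, and $m=4$ suffices exactly when $d_Z\ge4s+d_X+d_Y$. The lower bounds hold for arbitrary real-valued scores, with no moment, continuity or calibration assumption.

## 1 Introduction

Constraint-based causal discovery repeatedly asks whether the dependence between $X$ and $Y$ is explained by $Z$. Each query is a conditional independence test (CIT) of
$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

Nonparametric CITs are often expensive. The E-CIT framework of Guan and Kuang (2025) runs a base test on $K$ subsets of size $m$ and adds up stable-quantile transforms of the p-values, so that its cost is linear in $n$ when $m$ is fixed. Its authors ask how the cost of a CIT can be reduced without losing power. They also leave open whether additional data are better spent on one large test or on more subtests.

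We answer both questions in the minimax sense, for Hölder densities with known smoothness, a density of $Z$ bounded below, and additive combination rules. The comparison is between the best ensemble and the best full-sample test, so it does not reflect the weakness of any particular base test.

The contributions are as follows.

- **The price of splitting.** For partitions that ignore the data, we find the minimax separation up to constants, for every $m\ge4$, every $K$, every smoothness and all dimensions (Theorem 1). The full-sample rate is attained only when $K$ stays bounded.
- **A fourth-root law.** The separation depends on $mK^{1/2}$ in one regime and on $mK^{1/4}$ in another. The second regime arises when $d_Z>d_X+d_Y$ and $K$ is large relative to $m$. It disappears if the marginals of $(X,Z)$ and $(Y,Z)$ are known.
- **A remedy.** For partitions that depend on $Z$, we again find the separation up to constants (Theorem 2). The dimension of $Z$ drops out of the splitting penalty, and the full-sample rate becomes attainable with $O(n)$ operations.

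## 2 Related Work

### 2.1 Conditional Independence Testing

Shah and Peters (2020) show that a CIT cannot have nontrivial power unless the null is restricted. Neykov et al. (2021) derive full-sample minimax rates under Lipschitz conditions on a low-dimensional $Z$. Our full-sample benchmark $n^{-2s/(4s+D)}$ is the classical goodness-of-fit rate (Ingster, 1987; Arias-Castro et al., 2018).

For discrete data, Canonne et al. (2018) use statistics of degree four and lower bounds that match three moments. We use both ideas. The truncation in our first test follows the treatment of higher-order functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008).

Grouping observations by $Z$ is an established device. It underlies local permutation tests (Kim et al., 2022; Chen et al., 2026), stratified scans (Kang et al., 2026) and the fast kernel test of Schacht and Huang (2025). Theorem 2 identifies the best rate that any such grouping can give an additive ensemble of a given subset size.

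### 2.2 Combination Tests

The closest work is that of Szabó et al. (2023). In the many normal means model, they show that combining locally optimal statistics from $K$ studies gains only a factor $\sqrt K$. They also obtain near-optimal rates over Hölder continuous combination functions. Square-root laws appear in distributed uniformity testing as well (Meir et al., 2019), and the first term of Theorem 1 is the analogue of these results.

Those problems have a simple null, whereas the fourth-root term comes from an infinite-dimensional one. Moreover, Szabó et al. assume bounded first moments, which excludes stable scores with $\alpha\le1$. Our reduction (Lemma B.4) needs no moments, but it is specific to sums.

## 3 Method

### 3.1 Model and Ensemble Framework

We observe $n$ i.i.d. copies of $(X,Y,Z)\in[0,1]^D$. The three dimensions are $d_X,d_Y,d_Z\ge1$, and we write
$$d=d_X+d_Y,\qquad D=d+d_Z .$$

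Fix $s>0$ and $L>1$, and put $s_0=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of $f$ up to order $s_0$ and of the $(s-s_0)$-Hölder constants of those of order $s_0$. The constants $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $s$, $L$ and the dimensions.

**Definition 1 (Model).** Let $\mathcal P$ be the set of densities $p$ with $\|p\|_{C^s}\le L$ and $p_Z\ge1/L$. Conditional dependence is measured by
$$\Delta(p)=\big\|p-p_{XZ}\,p_{YZ}/p_Z\big\|_{2},$$
which vanishes exactly under $H_0$. A test *detects at* $\varepsilon$ if, for all $p\in\mathcal P$, it rejects with probability at most $0.05$ when $\Delta(p)=0$ and at least $0.95$ when $\Delta(p)\ge\varepsilon$.

**Definition 2 (Additive ensemble).** Split the sample into $K$ fixed subsets of size $m$. Let $\psi_k$ be any real measurable function of subset $k$ and of its own independent random seed. The ensemble rejects when
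$$S=\sum_{k=1}^K\psi_k>\tau .$$
Let $\varepsilon_{\rm fix}(m,K)$ be the infimum of the $\varepsilon$ at which some such test detects.

A uniformly random partition is equivalent to a fixed one. E-CIT, with any base test whose p-values lie in $(0,1)$ and any stable distribution function $F$, is the case $\psi_k=-F^{-1}(p_k)$. The rules of Fisher, Pearson, Edgington, Stouffer and Mudholkar–George are also sums. Tippett's rule and voting are sums of indicators. When $K=1$, the definition contains every test.

**Definition 3 ($Z$-adaptive ensemble).** Allow any number of disjoint subsets of size at most $m$. Let the subsets, the score functions and $\tau$ depend on $Z_1,\dots,Z_n$. The corresponding infimum is $\varepsilon_{\rm loc}(n,m)$.

### 3.2 Partitions That Ignore the Data

**Theorem 1.** *In the model of Definition 1, for all $m\ge4$ and $K\ge1$,*
$$\varepsilon_{\rm fix}(m,K)\asymp(m^2K)^{-\frac{s}{4s+D}}+(m^4K)^{-\frac{2s}{8s+D+2d_Z}} .$$
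*In particular, the minimax separation over all tests on $n\ge4$ observations is of order $\varepsilon_n:=n^{-2s/(4s+D)}$.*

All proofs are in Appendix B.

**Remark 1.** The second term is at least the first exactly when
$$d_Z>d\quad\text{and}\quad K\ge m^{(16s+2D+4d)/(d_Z-d)} .$$
In this regime, halving the subset size must be offset by sixteen times as many subsets. In the other regime, four times as many suffice.

**Remark 2.** The obstruction behind the second term is simple. Cut the range of $Z$ into cells of side $h$, and take random perturbations $a(x,z)$ and $b(y,z)$ of height about $h^s$.

- Under the null, the density on each cell is $1+a$ or $1+b$.
- Under the alternative, it is $1+a+b$ or $1$.

The alternative lacks the product $ab$, so it is about $h^{2s}$ away from conditional independence. Yet the two mixtures agree unless a subset has four observations in one cell.

**Remark 3.** If $p_{XZ}$ and $p_{YZ}$ are known, the rate is the first term alone (Appendices B.2 and B.5). Unknown marginals therefore cost nothing in rate on the full sample, but they can cost a power of $n$ after splitting.

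### 3.3 Partitions That Depend on $Z$

**Theorem 2.** *In the model of Definition 1, for all $4\le m\le n$,*
$$\varepsilon_{\rm loc}(n,m)\asymp n^{-\frac{2s}{4s+D}}+(nm)^{-\frac{s}{4s+d}} .$$
*The upper bound is attained by binning $Z$ on a regular grid and taking at most one subset from each bin. For every $m$, this test uses $O(n)$ arithmetic, rounding and dictionary operations.*

Both upper bounds estimate the squared norm of
$$T(p)=p\,p_Z-p_{XZ}\,p_{YZ},\qquad \|T(p)\|_2\asymp\Delta(p).$$
Each subset forms two independent estimates and reports their inner product. Since $T$ is quadratic in $p$, four observations are enough, and no estimated density is ever inverted.

**Remark 4.** Both theorems remain true if $\Delta$ is defined with the $L^1$ norm. That norm is at most the $L^2$ norm, and the two have the same order on the alternatives used in the lower bounds.

## 4 Comparison of the Three Strategies

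The comparisons in this section follow from the theorems by algebra. No simulations are used.

### 4.1 One Large Test or Many Small Ones

Define the effective sample size by $\varepsilon_{\rm fix}(m,K)\asymp\varepsilon_{n_{\rm eff}}$. Theorem 1 gives
$$n_{\rm eff}\asymp\min\Big\{m\sqrt K,\ (m^4K)^{\frac{4s+D}{8s+D+2d_Z}}\Big\}.$$
Thus the best ensemble with a fixed partition is rate-optimal if and only if $K$ is bounded. For fixed $m$, it uses $n$ observations as well as a full-sample test uses $n^\gamma$. The exponent $\gamma$ equals $1/2$ when $d_Z\le d$, and it decreases to $1/3$ as $d_Z\to\infty$.

### 4.2 The Effect of the Partition

By Theorem 2, the best $Z$-adaptive ensemble is rate-optimal if and only if
$$m\gtrsim n^{(4s+d-d_Z)/(4s+D)} .$$
Subsets of bounded size therefore suffice exactly when $d_Z\ge4s+d$.

Table 1. The exponent $e$ in the optimal separation $n^{-e}$, for $s=1$ and scalar $X$ and $Y$.

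| $d_Z$ | 1 | 2 | 3 | 6 | 10 |
|---|---|---|---|---|---|
| Full sample, or $Z$-adaptive with suitable $m$ | 2/7 | 1/4 | 2/9 | 1/6 | 1/8 |
| $Z$-adaptive partition, fixed $m$ | 1/6 | 1/6 | 1/6 | 1/6 | 1/8 |
| Random partition, fixed $m$ | 1/7 | 1/8 | 2/19 | 1/14 | 1/20 |

## 5 Discussion

In this model, no choice of base test or stable parameter removes the worst-case loss caused by random splitting. Changing the partition does remove it, at linear cost.

*Applicability and Scope.* These are worst-case results. They are compatible with the consistency theorem of Guan and Kuang, which concerns a fixed alternative and subtests that are already effective. They are also compatible with gains observed for particular base tests. Definition 2 excludes tuning on the whole sample and randomness shared between subsets.

*Practical Implementation.* Our tests need $s$ and $L$, and their thresholds come from Chebyshev's inequality, so the constants are conservative. Their scores can be put in E-CIT form by setting $p_k=F(c-\psi_k)$ for a symmetric stable $F$ and a suitable constant $c$. These $p_k$ need not be valid p-values individually. The level is guaranteed for the ensemble as a whole.

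*Limitations and Future Directions.* The lower bounds for ensembles do not cover non-additive rules or overlapping subsets. Adaptation to unknown smoothness and data-driven calibration are not addressed.

## Appendix A. Standard Tools

**Proposition A.1 (Esseen, 1968).** *Let the $\psi_k$ be independent, with independent copies $\psi_k'$. For an absolute constant $C$,*
$$\sup_x\Pr\Big(x\le\sum_k\psi_k\le x+1\Big)\le C\Big(\sum_k\mathbb E\min\{1,(\psi_k-\psi_k')^2\}\Big)^{-1/2}.$$

**Proposition A.2 (Khintchine).** *If the $\zeta_c$ are independent and symmetric with $|\zeta_c|\le z_c$, then $\|\sum_c\zeta_c\|_{L^r}\le\sqrt r\,(\sum_cz_c^2)^{1/2}$ for all $r\ge1$.*

**Piecewise polynomial projections.** Given levels $\mathbf j=(j_X,j_Y,j_Z)$, cut each coordinate of $X$ into $2^{j_X}$ equal intervals, and likewise for $Y$ and $Z$. Let $\Pi_{\mathbf j}$ be the orthogonal projection onto the functions that are, on each box, polynomials of degree at most $s_0$ in each coordinate. Put
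$$|\mathbf j|=d_Xj_X+d_Yj_Y+d_Zj_Z,\qquad \kappa_{\mathbf j}(u,u')=2^{|\mathbf j|}\,1\{u,u'\text{ lie in the same box}\}.$$

The kernel of $\Pi_{\mathbf j}$ is bounded in absolute value by $C\kappa_{\mathbf j}$, so $\Pi_{\mathbf j}$ is bounded on $L^\infty$. Taylor's theorem then gives
$$\|f-\Pi_{\mathbf j}f\|_\infty\lesssim\|f\|_{C^s}\,2^{-s\min(j_X,j_Y,j_Z)}.\tag{1}$$
The corresponding bound holds for a projection that acts only on $x$ or only on $y$.

For a set $I$ of variables, $\Pi^I_{\mathbf j}$ also integrates out the variables outside $I$, whose levels then count as zero. We write $\Pi_j^I$ when all retained levels equal $j$. These operators act on measures through their kernels, and their outputs are regarded as functions on $[0,1]^D$.

## Appendix B. Omitted Proofs

### B.1 Two Lemmas for the Upper Bounds

Take four disjoint parts of size $\lfloor m/4\rfloor$ from a subset, with empirical measures $\hat P_1,\dots,\hat P_4$. Our scores have the form
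$$\psi=\langle\xi,\xi'\rangle .$$
Here $\xi$ is an element of a Hilbert space computed from $(\hat P_1,\hat P_2)$, and $\xi'$ is computed in the same way from $(\hat P_3,\hat P_4)$.

Put $\sigma(\xi)=\|\operatorname{Cov}\xi\|_{\rm HS}^{1/2}$. This is the Schatten 4-norm of the map $g\mapsto\langle\xi-\mathbb E\xi,g\rangle$, so it obeys the triangle inequality.

**Lemma B.1.** *Let $\mathsf A$ and $\mathsf B$ be signed sums of at most eight projections $\Pi^I_{\mathbf j}$, with $|\mathbf j|\le e_1$ and $|\mathbf j|\le e_2$ respectively. Assume that:*

- *each of $X$ and $Y$ is integrated out by all terms of $\mathsf A$ or by all terms of $\mathsf B$;*
- *one of the two operators uses only $Z$-levels at most $i$;*
- *the sampling density is at most $C$.*

*Then*
$$\sigma\big((\mathsf A\hat P_1)(\mathsf B\hat P_2)\big)^4\lesssim\frac{2^{\max(e_1,e_2)}}{m^2}+\frac{2^{e_1+e_2+id_Z}}{m^4}.$$

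*Proof.* The two factors are independent and have bounded means. If $c_A$ and $c_B$ are their covariance kernels, the covariance kernel of the product is therefore bounded by $C(|c_A|+|c_B|)+|c_Ac_B|$.

We have $\int\kappa_{\mathbf j}(w,u)\kappa_{\mathbf j'}(w,u')\,dw=\kappa_{\mathbf j\wedge\mathbf j'}(u,u')$. Hence
$$|c_A|\lesssim m^{-1}\Big(1+\sum_{\mathbf j,\mathbf j'}\kappa_{\mathbf j\wedge\mathbf j'}\Big),$$
where the sum is over pairs of terms of $\mathsf A$. The same holds for $c_B$.

A Hilbert–Schmidt norm is the $L^2$ norm of the kernel, and
$$\|\kappa_{\mathbf j}\|_2^2=2^{|\mathbf j|},\qquad\|\kappa_{\mathbf j}\kappa_{\mathbf k}\|_2^2=2^{|\mathbf j|+|\mathbf k|+|\mathbf j\wedge\mathbf k|}.$$
If $\mathbf j$ comes from $c_A$ and $\mathbf k$ from $c_B$, the assumptions give $|\mathbf j\wedge\mathbf k|\le id_Z$. ∎

**Lemma B.2.** *Consider at most $B$ independent subsets with $\sigma(\xi_k)^4\lesssim B\varepsilon^4$, and put $M=\sum_k\|\mathbb E\xi_k\|^2$. With probability at least $0.96$,*
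$$|S-M|\le M/2+CB\varepsilon^2 .$$

*Proof.* If $\xi$ has mean $\mu$ and covariance $\Gamma$, then $\langle\xi,\xi'\rangle$ has mean $\|\mu\|^2$ and variance $2\langle\mu,\Gamma\mu\rangle+\|\Gamma\|_{\rm HS}^2$. Thus $\mathbb ES=M$ and $\operatorname{Var}S\lesssim B\varepsilon^2M+(B\varepsilon^2)^2$. Apply Chebyshev's inequality. ∎

### B.2 Upper Bound in Theorem 1

Let $\varepsilon\le1$ be the larger of the two terms in the theorem. Let $\ell\ge0$ be the largest integer with $2^{-2\ell s}\ge\varepsilon$.

**The statistic.** Let $Q_X$ and $Q_Y$ be the level-$\ell$ projections that act only on $x$ and only on $y$. Put
$$R=Q_X+Q_Y-Q_XQ_Y,\qquad \mathsf D_j^I=\Pi^I_j-\Pi^I_{j-1},\qquad\Pi^I_{-1}=0 .$$
For $0\le i\le\ell$, define
$$j(i)=2\ell-i+\frac{\min(i,\ell-i)}{2D}.$$
Let $\Lambda$ be the set of ordered pairs of nonnegative integers whose smaller entry $i$ is at most $\ell$ and whose larger entry is at most $j(i)$. Define $\xi=(\xi^{(1)},\xi^{(2)})\in L^2\oplus L^2$ by
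$$\xi^{(1)}=(\mathrm{Id}-R)\,\Pi^{XYZ}_{2\ell}\hat P_1,$$
$$\xi^{(2)}=\sum_{(j_1,j_2)\in\Lambda}\Big[(R\mathsf D_{j_1}^{XYZ}\hat P_1)(\mathsf D^Z_{j_2}\hat P_2)-(\mathsf D_{j_1}^{XZ}\hat P_1)(\mathsf D_{j_2}^{YZ}\hat P_2)\Big].$$

**The mean.** By (1), $\|\mathsf D_j^Ip\|_\infty\lesssim2^{-js}$. The pairs outside $\Lambda$ therefore contribute at most a constant times
$$2^{-2\ell s}\sum_{i\le\ell}2^{-s\min(i,\ell-i)/(2D)}+\sum_{i>\ell}2^{-2is}\lesssim\varepsilon .$$
Hence $\mu=\mathbb E\xi$ satisfies, in sup norm,
$$\mu^{(1)}=(\mathrm{Id}-R)p+O(\varepsilon),\qquad\mu^{(2)}=(Rp)\,p_Z-p_{XZ}\,p_{YZ}+O(\varepsilon).$$
It follows that $T(p)=p_Z\,\mu^{(1)}+\mu^{(2)}+O(\varepsilon)$, and so
$$\Delta(p)\lesssim\|\mu\|+\varepsilon.\tag{2}$$

Under $H_0$,
$$(\mathrm{Id}-R)p=\frac{[(\mathrm{Id}-Q_X)p_{XZ}]\,[(\mathrm{Id}-Q_Y)p_{YZ}]}{p_Z}=O(\varepsilon).$$
Since also $T(p)=0$, we obtain $\|\mu\|\lesssim\varepsilon$ under $H_0$.

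**The covariance.** Consider one product in $\xi^{(2)}$, with smaller index $i$ and larger index $j$. We claim that Lemma B.1 applies with
$$e_1+e_2\le jD+id_Z-(j-\ell)_+ .$$
Suppose first that the larger index belongs to the factor containing $R$. Every term of that factor has $X$-level or $Y$-level at most $\ell$, which gives the claim. In the other cases, we can take $e_1+e_2=jD+id_Z-(j-i)d'$ with $d'\in\{d_X,d_Y,d\}$. The claim then follows from $j-i\ge(j-\ell)_+$.

The product therefore has
$$\sigma^4\lesssim\frac{2^{jD}}{m^2}+\frac{2^{jD+2id_Z-(j-\ell)_+}}{m^4}.$$
Both exponents increase in $j$ with slope at least $D-1$. At $j=j(i)$, the first is at most $2\ell D-i/2$. The second is at most
$$\begin{cases}\ell(D+2d_Z)-(\ell-i)/2,& d_Z\ge d,\\ 2\ell D-i/2,& d_Z<d.\end{cases}$$

Take fourth roots and sum the geometric series, first in $j$ and then in $i$. Lemma B.1 also covers $\xi^{(1)}$, with $\mathsf B$ integrating out every variable. We obtain
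$$\sigma(\xi)^4\lesssim\frac{2^{2\ell D}}{m^2}+\frac{2^{\ell(D+2d_Z)}}{m^4}\le\frac{\varepsilon^{-D/s}}{m^2}+\frac{\varepsilon^{-(D+2d_Z)/(2s)}}{m^4}\le2K\varepsilon^4 .$$

**Conclusion.** Apply Lemma B.2 with $B=K$, and take $\tau$ to be a large constant times $K\varepsilon^2$. The test then has level $0.05$. By (2), it has power at least $0.95$ once $\Delta(p)\ge C\varepsilon$. ∎

For Remark 3, use $\xi=\Pi^{XYZ}_{2\ell}\hat P_1-p_{XZ}p_{YZ}/p_Z$ instead. Then $\|\mathbb E\xi\|=\Delta(p)+O(\varepsilon)$ and $\sigma(\xi)^4\lesssim2^{2\ell D}/m^2$. So $\varepsilon$ can be taken equal to the first term.

### B.3 Upper Bound in Theorem 2

Let $\varepsilon$ be the larger of the two terms in the theorem. Replace $m$ by
$$\min\big\{m,\ \max(4,\lceil n\varepsilon_n^{d_Z/s}\rceil)\big\}.$$
Since $n^2=\varepsilon_n^{-4-D/s}$, we still have
$$nm\ge\varepsilon^{-4-d/s},\qquad n^2\ge\varepsilon^{-4-D/s}.\tag{3}$$

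**The partition.** Cut the range of $Z$ into $B=2^{j_0d_Z}$ equal cubes. Here $j_0\ge0$ is the largest integer with $B\le n/(C_1m)$, or $j_0=0$ if there is none. Then $B\asymp n/m$, and
$$2^{-2j_0s}\lesssim n^{-2s/d_Z}+\varepsilon_n^2\lesssim\varepsilon.\tag{4}$$

Call a bin *full* if it contains at least $m$ observations. The first $m$ observations in each full bin form a subset. Because $p_Z\ge1/L$, each bin is full with probability at least $0.995$ when $C_1$ is large.

Rescale bin $c$ to the unit cube. Given all bin labels, the subsets are independent i.i.d. samples from the rescaled conditional densities $q_c\le L^2$. The normalizing factors lie in $[1/L,L]$, so
$$B^{-1}\sum_c\|T(q_c)\|_2^2\asymp\Delta(p)^2 .\tag{5}$$

**The statistic.** Let $J$ be the largest integer with $2^{-Js}\ge\varepsilon$, and put $j=(J-j_0)_+$. In rescaled coordinates, define fine and coarse projections
$$\mathsf F^I=\Pi^I_{(J,J,j)},\qquad\mathsf C^I=\Pi^I_{(J,J,0)} .$$
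Put
$$G^{I,I'}=(\mathsf F^I\hat P_1)(\mathsf C^{I'}\hat P_2)+(\mathsf C^I\hat P_1)(\mathsf F^{I'}\hat P_2)-(\mathsf C^I\hat P_1)(\mathsf C^{I'}\hat P_2),$$
and let $\xi_c=G^{XYZ,Z}-G^{XZ,YZ}$.

**The mean.** We use the identity
$$fg-(f_1g_0+f_0g_1-f_0g_0)=(f-f_0)(g-g_0)+(f-f_1)g_0+f_0(g-g_1).$$
By (1) in the original coordinates, the fine approximation errors are $O(\varepsilon)$ and the coarse ones are $O(\varepsilon+2^{-j_0s})$. With (4), the mean of $\xi_c$ under $q_c$ is therefore
$$\mu_c=T(q_c)+O(\varepsilon).$$

**The covariance.** Every product has a factor of $Z$-level zero. Lemma B.1 with $i=0$, followed by (3), gives
$$\sigma(\xi_c)^4\lesssim\frac{2^{Jd+jd_Z}}{m^2}\le\frac{\varepsilon^{-d/s}}{m^2}\max\Big\{1,\frac{\varepsilon^{-d_Z/s}}B\Big\}\lesssim B\varepsilon^4 .$$

**Conclusion.** By Markov's inequality, the full bins carry at least half of $\sum_c\|\mu_c\|^2$ with probability at least $0.99$. Apply Lemma B.2 conditionally on the labels, with $\tau$ a large constant times $B\varepsilon^2$. By (5), the test detects at $C\varepsilon$.

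**Running time.** Binning takes $O(n)$ operations. Each score is a signed sum of 36 integrals of products of four piecewise polynomials. Expand these in monomials. Each factor becomes a bounded number of arrays, indexed by some of the box labels of $x$, $y$ and $z$, with at most $m$ nonzero entries each. Coarse factors have no $z$-index.

The integral of a monomial over a box is a product of three weights, each depending on one index. Every product in $\xi_c$ contains at most one factor with several indices, so every integral contains at most two.

Absorb each single-index array and weight into a multi-index array that shares its index. Any remaining index is summed separately, in closed form if it occurs in no array. Sum each multi-index array over its unshared indices, and match the results through a dictionary. This takes $O(m)$ operations per subset and $O(n)$ in total. ∎

### B.4 Reducing an Arbitrary Sum to a Location Shift

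The usual mixture argument does not directly give the ensemble lower bounds. All subsets share the same unknown density, whereas our priors are close only on a single subset. We bridge this gap by showing that, up to a small error, a random density only translates the law of $S$. The translation is linear in the law of one subset, so it can be averaged over the prior.

A *prior* is a finitely supported random density $p_\theta=1+f_\theta$. Write $P_\theta$ for probability and expectation under $p_\theta$, and $U$ for those under the uniform density. Both include the seeds. The likelihood ratio of one subset $W_1,\dots,W_m$ is
$$\mathcal L_\theta=\prod_{l\le m}\big(1+f_\theta(W_l)\big).$$

For $\rho\le1$, call the prior *$\rho$-diffuse* if independent draws $\theta_1,\theta_2,\dots$ satisfy
$$\Big\|m\int f_{\theta_1}\cdots f_{\theta_i}\Big\|_{L^r}\le\sqrt r\,\rho^i\qquad\text{for all }i\ge2,\ r\ge1 .$$

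**Lemma B.3.** *For a $\rho$-diffuse prior, an even $q\ge2$, any $r>1$ and any event $E$ determined by one subset and its seed,*
$$\|P_\theta(E)-U(E)\|_{L^r(\theta)}\le C_{q,r}\,\rho\,U(E)^{1-1/q}.$$

*Proof.* Put $\Xi=U\prod_{i\le q}(\mathcal L_{\theta_i}-1)$ and $J_I=\int\prod_{i\in I}f_{\theta_i}$. Expand the products and group the factors by observation. Since $\int f_\theta=0$,
$$\Xi=\sum_{l\ge1}\binom ml\sum_{I_1,\dots,I_l}J_{I_1}\cdots J_{I_l},$$
where the sets $I_1,\dots,I_l$ have size at least two and have union $\{1,\dots,q\}$. Hölder's inequality gives
$$\|\Xi\|_{L^r}\le\rho^q\sum_{l\ge1}\frac{2^{ql}(rl)^{l/2}}{l!}=:(C_{q,r}\,\rho)^q .$$

Let $w(\theta)$ have norm one in the dual of $L^r$, and put $g=\mathbb E_\theta[w(\theta)(\mathcal L_\theta-1)]$. Then
$$Ug^q=\mathbb E\Big[\Xi\prod_{i\le q}w(\theta_i)\Big]\le\|\Xi\|_{L^r}.$$
Consequently
$$\mathbb E_\theta\big[w(\theta)(P_\theta-U)(E)\big]=U[g1_E]\le C_{q,r}\,\rho\,U(E)^{1-1/q}.$$
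Take the supremum over $w$. ∎

**Normalization.** Replace $\psi_k$ by $\psi_k+\eta^2G_k$ and $\tau$ by $\tau+\eta$, where the $G_k$ are independent standard normal variables. As $\eta\downarrow0$, each rejection probability converges to the original one. Only finitely many densities are involved. At an arbitrarily small cost in error, we may therefore assume that all scores have positive densities.

Rescale the scores and $\tau$ so that, for some $x_0$,
$$U(S\le x_0)=\tfrac13,\qquad U(S\le x_0+1)=\tfrac23 .$$
Proposition A.1 gives $\sum_kU\min\{1,(\psi_k-\psi_k')^2\}\le C$. For each $k$, fix a value of $\psi_k'$ at which the conditional expectation is at most its average, and subtract this value from $\psi_k$. Adjust $x_0$ and $\tau$ accordingly.

Write $\bar x$ for $x$ clipped to $[-1,1]$. We now have
$$v_k:=U\bar\psi_k^2,\qquad\sum_kv_k\le C,\qquad\sum_k\sqrt{v_k}\le C\sqrt K .\tag{6}$$
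Define
$$t_k(\theta)=(P_\theta-U)\bar\psi_k,\qquad t(\theta)=\sum_kt_k(\theta).$$
The rescaling and the shifts do not depend on the prior.

**Lemma B.4.** *Fix $a\in(0,1]$. Let $N=C_0K$, where the integer $C_0$ is large enough in terms of $a$. If the prior is $N^{-a}$-diffuse, then with probability at least $1-1/N$ over $\theta$,*
$$P_\theta\big(S\le x_0+\tfrac14+t(\theta)\big)\ge0.3,\qquad P_\theta\big(S>x_0+\tfrac34+t(\theta)\big)\ge0.3 .\tag{7}$$

*Proof.* **Step 1: the tails of the scores are stable.** For each $k$, consider the events $\{\psi_k>x\}$ of $U$-probability $1/N,\dots,(N-1)/N$, together with their complements. In total there are at most $2N^2$ such events.

Apply Lemma B.3 with an even $q\ge2/a$ and $r=16/a$. Each event $E$ satisfies
$$\|(P_\theta-U)(E)\|_{L^r}\le C_aN^{-a/2}U(E).$$
Put $\gamma=N^{-a/4}$. By Markov's inequality, $|(P_\theta-U)(E)|\le\gamma U(E)$ except with probability $C_a'N^{-4}$. A union bound and monotonicity now show that, with probability at least $1-1/N$, for all $k$ and $x$,
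$$|(P_\theta-U)(\psi_k>x)|\le\gamma\min\{U(\psi_k>x),U(\psi_k\le x)\}+2/N .$$

Fix such a $\theta$. For any absolutely continuous $V$ with integrable derivative, integration by parts gives
$$|(P_\theta-U)V(\psi_k)|\le\int|V'(x)|\,\big(\gamma\,U(|\psi_k|\ge|x|)+2/N\big)\,dx.\tag{8}$$
In particular, $|t_k|\le2\gamma\sqrt{v_k}+4/N$.

**Step 2: replacing one score.** Let $H:\mathbb R\to[0,1]$ be nondecreasing with $|H'|,|H''|\le C$. Put
$$V(x)=H(x-t_k)-H'(-t_k)\,\bar x .$$
On $(-1,1)$ we have $|V'(x)|\le C|x|$. Outside this interval, $\int|V'|\le1$. So (8) gives $|(P_\theta-U)V(\psi_k)|\lesssim\gamma v_k+1/N$.

Taylor's theorem gives
$$P_\theta H(\psi_k-t_k)-UH(\psi_k)=(P_\theta-U)V(\psi_k)+t_k\,U\big[H'(-t_k)-H'(\psi_k)\big]+O(t_k^2).$$
Since $|H'(-t_k)-H'(\psi_k)|\lesssim|t_k|+|\bar\psi_k|$, the right side is $O(\gamma v_k+1/N)$.

**Step 3: replacing all scores.** The conditions on $H$ are preserved by averaging over translations. We may therefore replace the scores one at a time, as in Lindeberg's method. By (6),
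$$|P_\theta H(S-t(\theta))-UH(S)|\lesssim\gamma+K/N .$$
For large $C_0$, the left side is below $1/30$. To obtain (7), let $H$ rise from 0 to 1 on $[x_0,x_0+\frac14]$, and then on $[x_0+\frac34,x_0+1]$. ∎

**Bumps.** From now on, $N=C_0K$ with $C_0$ a large constant. Fix a smooth $g$ supported in $(0,1)$ with $\int g=0$ and $\int g^2=1$. For a cube $c$ in a grid of side $h$, let $g_c$ be the product of $g$ over the rescaled coordinates of $c$.

We use the amplitude $A=c_0h^s$. For small $c_0\le1$, all perturbations below satisfy $|f_\theta|\le h^s$ and $\|f_\theta\|_{C^s}\le L-1$, and they leave $Z$ uniform. Hence $p_\theta\in\mathcal P$.

### B.5 The Square-Root Lower Bounds

Work either in all the variables, with $D'=D$, or in $(x,y)$ only, with $D'=d$. We use Ingster's prior
$$f_\theta=A\sum_c\theta_cg_c,\qquad h^{-1}=\big\lceil(m^2N)^{1/(4s+D')}\big\rceil,$$
with independent uniform signs $\theta_c$. The marginals of $(X,Z)$ and $(Y,Z)$ are uniform, so
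$$\Delta(p_\theta)=A\asymp(m^2K)^{-s/(4s+D')}.$$

**Lemma B.5.** *If an additive ensemble has $U(S>\tau)\le1/4$, then $\mathbb E_\theta P_\theta(S\le\tau)\ge0.13$.*

*Proof.* Proposition A.2 gives
$$\Big\|m\int f_{\theta_1}\cdots f_{\theta_i}\Big\|_{L^r}\le\sqrt r\,m\,h^{si+D'/2}\le\sqrt r\,N^{-1/2}h^{s(i-2)}.\tag{9}$$
The prior is therefore $N^{-a}$-diffuse with $a=s/(4s+D')$.

Put $\mathcal E_\theta=\mathcal L_\theta+\mathcal L_{-\theta}-2$. For independent $\theta$ and $\theta'$, let $J=\int f_\theta f_{\theta'}$. Then
$$0\le U[\mathcal E_\theta\mathcal E_{\theta'}]=2(1+J)^m+2(1-J)^m-4\le4(\cosh(mJ)-1).$$
By (9), the right side has $L^2$ norm at most
$$4\sum_{l\ge1}\frac{(4l/N)^l}{(2l)!}\lesssim\frac1N .$$
This bounds the Hilbert–Schmidt norm of the operator $\mathbb E_\theta[\mathcal E_\theta\otimes\mathcal E_\theta]$ on $L^2(U)$. Hence $\mathbb E_\theta(U[\mathcal E_\theta\bar\psi_k])^2\lesssim v_k/N$. By (6),
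$$\|t(\theta)+t(-\theta)\|_{L^2}\lesssim\sqrt{K/N}.$$

Since $\theta$ and $-\theta$ have the same law, $t(\theta)\le1/2$ with probability at least $1/2-CK/N$. For large $C_0$, this inequality and (7) hold together with probability at least $0.45$.

After normalization, $U(S>\tau)<1/3$, so $\tau>x_0+1$. Each of these $\theta$ therefore has $P_\theta(S\le\tau)\ge0.3$, and the average is at least $0.135$. ∎

**The first term of Theorem 1.** Take $D'=D$. The same bound holds with known marginals, since they are uniform throughout. The case $K=1$ and $m=n$ shows that no test detects at a small multiple of $\varepsilon_n$. This also gives the first term of Theorem 2.

**The second term of Theorem 2.** Take $D'=d$, so that $Z$ is independent of $(X,Y)$, and condition on $Z_1,\dots,Z_n$.

Merge subsets greedily into groups of size at least $m$ and less than $2m$, with at most one smaller group left over. The score of a group is the sum of its scores. Pad with ignored observations and zero scores. The result is an ensemble as in Definition 2, with $\lfloor2n/m\rfloor$ subsets of size $2m$. These two numbers do not depend on the $Z_i$, so neither does the prior.

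If the overall level is $0.05$, the conditional level under $U$ is at most $1/4$ with probability at least $0.8$. By Lemma B.5, the average Type II error is then at least $0.8\times0.13>0.05$. The separation is $A\asymp(nm)^{-s/(4s+d)}$. This completes the proof of Theorem 2. ∎

### B.6 The Fourth-Root Lower Bound

We may assume that the second term of Theorem 1 is at least the first. With $h_0=(m^4K)^{-1/(8s+D+2d_Z)}$, this assumption reads $m^2h_0^{d_Z-d}\le1$. Put
$$h^{-1}=\big\lceil(m^4N)^{1/(8s+D+2d_Z)}\big\rceil,\qquad B=h^{-d_Z}.$$
Since $h\le h_0\le1$,
$$m^2h^{d_Z}\le1.\tag{10}$$

**The priors.** For each of the $B$ cells $c$ of $Z$, define
$$a_c(x,z)=A\,g_c(z)\sum_i\omega_{ci}\,g_i(x),\qquad b_c(y,z)=A\,g_c(z)\sum_j\omega'_{cj}\,g_j(y).$$
Here $i$ and $j$ range over the cubes of side $h$ for $X$ and for $Y$, and all $\omega,\omega'$ are independent uniform signs. With independent $\chi_c\sim\mathrm{Bernoulli}(1/2)$, the two priors are
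$$\pi_0:\ f=\sum_c\big(\chi_ca_c+(1-\chi_c)b_c\big),\qquad\quad\pi_1:\ f=\sum_c\chi_c(a_c+b_c).$$

Under $\pi_0$, the density on each cell depends on only one of $x$ and $y$, so $H_0$ holds. Under $\pi_1$,
$$\Delta(p)^2=\sum_c\chi_c\|a_cb_c\|_2^2\ge A^4B^{-1}\sum_c\chi_c .$$
By Hoeffding's inequality, $\Delta(p)\ge A^2/2$ except with probability $e^{-B/8}$. This probability is at most $1/N$ for large $C_0$.

Under either prior, $\int f_{\theta_1}\cdots f_{\theta_i}$ is a sum of $B$ independent symmetric terms, each bounded by $h^{si+d_Z}$. By Proposition A.2 and (10), both priors are $h^s$-diffuse. They are therefore $N^{-a}$-diffuse with $a=s/(8s+D+2d_Z)$.

**One subset barely distinguishes the priors.** Since $\int f=0$, orthogonality gives
$$\|\mathbb E_1\mathcal L-\mathbb E_0\mathcal L\|^2_{L^2(U)}=\sum_l\binom ml\big\|\mathbb E_1f^{\otimes l}-\mathbb E_0f^{\otimes l}\big\|_2^2 .$$
Using $\binom ml\le m^l/l!$, this is at most
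$$\mathbb E_{11}e^{mJ}-2\,\mathbb E_{01}e^{mJ}+\mathbb E_{00}e^{mJ},$$
where $J=\int ff'$ for independent draws from the indicated priors.

Put $u=\mathbb Ee^{m\int a_ca_c'}-1$ and $v=\mathbb Ee^{m\int b_cb_c'}-1$. The inequality $\cosh x\le e^{x^2/2}$ and (10) give
$$0\le u\le m^2A^4h^{d_X+2d_Z}\le1/B,\qquad0\le v\le m^2A^4h^{d_Y+2d_Z}\le1/B .$$
The cells are independent, and $\int a_cb_c'=0$. Hence
$$\mathbb E_{00}e^{mJ}=\mathbb E_{01}e^{mJ}=\Big(1+\frac{u+v}4\Big)^B,\qquad\mathbb E_{11}e^{mJ}=\Big(1+\frac{u+v+uv}4\Big)^B .$$
The mean value theorem now yields
$$\|\mathbb E_1\mathcal L-\mathbb E_0\mathcal L\|^2_{L^2(U)}\le Buv\le m^4h^{8s+D+2d_Z}\le1/N .$$
By the Cauchy–Schwarz inequality and (6),
$$\mathbb E_1t(\theta)-\mathbb E_0t(\theta)\le C\sqrt{K/N}.\tag{11}$$

**Conclusion.** Suppose that an additive ensemble detects at $A^2/2$. After normalization, its errors on the finitely many relevant densities are at most $0.06$.

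Draw $\theta_0\sim\pi_0$ and $\theta_1\sim\pi_1$ independently. With probability at least $1-3/N$, both satisfy (7) and $\Delta(p_{\theta_1})\ge A^2/2$. On this event, the two error bounds force
$$x_0+\tfrac34+t(\theta_0)<\tau<x_0+\tfrac14+t(\theta_1),$$
so that $t(\theta_1)-t(\theta_0)>1/2$. Since $|t(\theta)|\le2K$ always,
$$\mathbb E_1t(\theta)-\mathbb E_0t(\theta)\ge\tfrac12-CK/N .$$
For large $C_0=N/K$, this contradicts (11). Therefore
$$\varepsilon_{\rm fix}(m,K)\ge A^2/2\asymp(m^4K)^{-2s/(8s+D+2d_Z)},$$
which completes the proof of Theorem 1. ∎
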